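# ELIMINATION OF DIFFERENTIABLE EQUALITY CONSTRAINTS IN LOCALLY LIPSCHITZ VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

*Abstract.* We consider the problem $\min_C f(x)$, $g(x)\in-K$, $h(x)=0$, $e(x)=0$ on $\mathbb R^{n+r}$. The cones are closed and convex with nonempty interior, $f,g,h$ are locally Lipschitz, and $h$ has $q$ components. The function $e$ has $r$ components, is continuous, and has a derivative of rank $r$ at a weakly efficient point $x^0$. If $e\in C^1$, it can be eliminated: the problem restricted to $x^0+\ker e'(x^0)$ satisfies every necessary condition that is insensitive to perturbations of order $o(\|x-x^0\|)$. We find all triples $(n,q,r)$ for which this always remains true without the $C^1$ assumption. It is true for every $n$ exactly when $q\leqslant2$, or $r=1$ and $q\in\{4,8\}$. In the other cases it is true exactly when $n<2q-2$, the bound being $2q$ instead if $q\in\{4,8\}$. For directionally differentiable data each bound increases by one. In the counterexamples $e$ is locally Lipschitz and everywhere differentiable, and $e'$ is discontinuous at a single point.

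*Keywords*: vector optimization, locally Lipschitz optimization, equality constraints, optimality conditions, suspension

*MSC 2020*: 90C29, 90C46, 49J52, 55Q40

## 1. Introduction

We study local solutions of the problem

$$\min_C f(x),\quad g(x)\in-K,\quad h(x)=0,\quad e(x)=0.\tag{1}$$

The functions $f,g,h,e$ are defined on $\mathbb R^{n+r}$ and take values in $\mathbb R^m,\mathbb R^p,\mathbb R^q,\mathbb R^r$, where $n,r\geqslant1$ and $p,q\geqslant0$. Throughout, $C\neq\mathbb R^m$ and $K$ are closed convex cones with nonempty interior, and $f,g,h$ are locally Lipschitz. The function $e$ is continuous and is Fréchet differentiable at the feasible point $x^0$, with $\operatorname{rank}e'(x^0)=r$.

Ginchev, Guerraggio and Rocca [4] derive optimality conditions in Dini derivatives by solving the $C^1$ equations of a problem and substituting the solution into the remaining data. Their reduction applies to (1) when $e\in C^1$, since the constraints on $g$ and $h$ form one inclusion with the cone $K\times\{0\}$. At first order it replaces (1) by the problem in $n$ variables

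$$\min_C f(x),\quad g(x)\in-K,\quad h(x)=0,\quad x\in x^0+\ker e'(x^0).\tag{2}$$

We ask whether this elimination needs the continuity of $e'$. More precisely, if $x^0$ solves (1), must it satisfy all first-order necessary conditions for (2)?

Earlier work suggests that it must. Halkin [5] removed continuous differentiability from the classical multiplier rule by means of Brouwer's theorem; see also [6], and [8] for multiobjective problems. Ioffe [7] proved a rule for Lipschitz equations with the Michel–Penot subdifferential, which reduces to the gradient at a point of differentiability. Ye [15], [16] treated mixtures of Lipschitz and pointwise differentiable constraints. None of these rules restricts the number of equations.

The answer nevertheless depends on the number $q$ of equations that remain. For instance, one equation can be eliminated regardless of the number of variables if and only if $q\in\{0,1,2,4,8\}$. Theorem 2 settles all triples $(n,q,r)$, both for Lipschitz and for directionally differentiable data.

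Two ideas come from other fields. The description of robust solvability through extensions of maps into spheres is taken from Franek and Krčál [2]; it is applied to optimization under uncertainty in [3]. The role of suspension in finite-dimensional reductions of nonlinear equations is familiar from Nirenberg [10]. The facts on homotopy groups that we use are classical. Our contribution is the exact range of validity of the elimination.

## 2. Preliminaries

Norms are Euclidean and $x^0=0$. The closed unit ball of $\mathbb R^k$ is $D^k$ and its boundary is $S^{k-1}$. As in [4], $C'$ and $K'$ are the positive polar cones, $K'[-g(0)]=\{\eta\in K':\langle\eta,g(0)\rangle=0\}$, and $K[-g(0)]$ is the positive polar of $K'[-g(0)]$. It is the tangent cone to $K$ at $-g(0)$.

The feasible point $0$ is a *$w$-minimizer* if no feasible $x$ near $0$ satisfies $f(x)-f(0)\in-\operatorname{int}C$. Two problems with locally Lipschitz data and the same cones are *tangent* if their data agree at $0$ and differ by $o(\|x\|)$. We call a necessary condition *first-order* if it does not distinguish between tangent problems.

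We call $0$ a *$t$-minimizer* of a problem if it is a $w$-minimizer of some tangent problem. Thus $0$ is a $t$-minimizer exactly when it satisfies every first-order necessary condition.

The Dini derivative $\Phi'_u$ of a locally Lipschitz function $\Phi$ at $0$ is the set of cluster points of $(\Phi(tu)-\Phi(0))/t$ as $t\to0^+$. If it is a singleton for every $u$, then $\Phi$ is *directionally differentiable* at $0$. In that case $u\mapsto\Phi'_u$ is Lipschitz and positively homogeneous, and $\Phi(x)=\Phi(0)+\Phi'_x+o(\|x\|)$.

A *gauge* is a function $\rho(x)=\|x\|\,\varepsilon(\|x\|)$, where $\varepsilon$ is continuous, concave and strictly increasing, and $\varepsilon(0)=0$. Gauges are locally Lipschitz, and their sums and positive multiples are gauges. Taking concave majorants shows that any function of order $o(\|x\|)$ is strictly dominated by a gauge on a punctured neighbourhood of $0$.

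We use elementary obstruction theory [14] and the following results. Homology has integer coefficients.

**(T1)** (Borsuk; see [2, Section 2].) Let $Y$ be a closed subset of a metric space $X$. If a continuous map $Y\to S^k$ is homotopic to a map that extends over $X$, then it extends over $X$.

**(T2)** (Freudenthal, Whitehead [14]; Adams [1].) The suspension $\Sigma:\pi_i(S^k)\to\pi_{i+1}(S^{k+1})$ is bijective for $i\leqslant2k-2$. For $i=2k-1$ it is onto, and its kernel is generated by the Whitehead square $[\iota_k,\iota_k]$. This element has infinite order for even $k$, and vanishes exactly for $k=1,3,7$.

**(T3)** (Toda [13, Chapters V and VII], in his notation.) The groups $\pi_6(S^3)$ and $\pi_{14}(S^7)$ are finite. The elements $\nu'\circ\eta_6\in\pi_7(S^3)$ and $\sigma'\circ\eta_{14}\in\pi_{15}(S^7)$ are nonzero. Their double suspensions vanish, since $\Sigma^2\nu'=2\nu_5$, $\Sigma^2\sigma'=2\sigma_9$, and $2\eta_k=0$ for $k\geqslant3$.

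**(T4)** (Duality [11, Section 6.9].) If $Z$ is closed in an oriented $N$-manifold $M$, then $H_i(M,M\setminus Z)\cong\check H_c^{N-i}(Z)$. Consequently this group is zero for $i>N$, free for $i=N$, and torsion-free for $i=N-1$.

To justify the last sentence, note that $\check H^0_c(Z)$ is a countable group of bounded integer-valued functions, hence free [12]. The group $\check H_c^1(Z)$ has no torsion because reduction of coefficients modulo any positive integer is onto in degree zero.

## 3. Problems with only Lipschitz equality constraints

Here we describe the $t$-minimizers of the problem

$$\min_C f(x),\quad g(x)\in-K,\quad h(x)=0\tag{3}$$

with locally Lipschitz data and feasible point $0$. Fix $c^0\in\operatorname{int}C$ and $k^0\in\operatorname{int}K$. The set

$$B=\{(\xi,\eta)\in C'\times K'[-g(0)]:\ \langle\xi,c^0\rangle+\langle\eta,k^0\rangle=1\}$$

is a compact base of $C'\times K'[-g(0)]$. Define the locally Lipschitz function

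$$\varphi(x)=\max_{(\xi,\eta)\in B}\big(\langle\xi,f(x)-f(0)\rangle+\langle\eta,g(x)-g(0)\rangle\big).$$

**Lemma 1.** *There is a gauge $\rho$ such that, for $x$ near $0$, the inequality $\varphi(x)<-\rho(x)$ implies $f(x)-f(0)\in-\operatorname{int}C$ and $g(x)\in-K$.*

Proof. Put $T=K[-g(0)]$. The functions $v\mapsto t^{-1}\operatorname{dist}(tv-g(0),K)$ are $1$-Lipschitz and tend to zero on $T$ as $t\to0^+$. Hence

$$\gamma(t):=\max\{\operatorname{dist}(v-g(0),K):v\in T,\ \|v\|\leqslant t\}=o(t).$$

Let $\ell$ be a Lipschitz constant of $g$ near $0$, and choose $a>0$ with $k^0+aD^p\subset K$. Take a gauge satisfying $a\rho(x)\geqslant\gamma((\ell+\|k^0\|)\|x\|)$ near $0$. For small $x$ we also have $\rho(x)\leqslant\|x\|$.

Suppose $\varphi(x)<-\rho(x)$. The elements $(\xi,0)\in B$ give $f(x)-f(0)\in-\operatorname{int}C$. The elements $(0,\eta)\in B$ give

$$v:=g(0)-g(x)-\rho(x)k^0\in T.$$

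Since $\|v\|\leqslant(\ell+\|k^0\|)\|x\|$, we have $v-g(0)\in K+a\rho(x)D^p$. Therefore $-g(x)\in K+\rho(x)(k^0+aD^p)\subset K$. □

The next lemma is a local Lipschitz counterpart of the robust solvability considered in [2]. It uses the condition

$$\mathbb T\qquad\begin{cases}\text{there are a gauge }\rho\text{ and }\delta>0\text{ such that on}\\ W=\{x:0<\|x\|<\delta,\ \varphi(x)<-\rho(x)\}\\ \text{some continuous }h^*:W\to\mathbb R^q\setminus\{0\}\text{ satisfies }\|h^*-h\|\leqslant\rho.\end{cases}$$

By enlarging $\rho$, one sees that $\mathbb T$ is unaffected when $\varphi$ and $h$ are changed by continuous functions of order $o(\|x\|)$.

**Lemma 2.** *The point $0$ is a $t$-minimizer of* (3) *if and only if $\mathbb T$ holds.*

Proof. At a $w$-minimizer, Lemma 1 gives $\mathbb T$ with $h^*=h$. The condition then passes to all tangent problems.

Conversely, assume $\mathbb T$. Cover $W$ by countably many open balls $U_i$, with centres $x^i$ and closures in $W$, such that $\langle h^*(x),h^*(x^i)\rangle>0$ on $U_i$. Put

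$$b(x)=\sum_i a_i\operatorname{dist}(x,U_i^c)\,h^*(x^i).$$

Choose $a_i>0$ so small that the $i$-th term has Lipschitz constant at most $2^{-i}$ and norm at most $2^{-i}\|x\|^2$. Then $b$ is Lipschitz, $b=O(\|x\|^2)$, and $\langle b,h^*\rangle>0$ on $W$. Define

$$\tilde f=f+2\rho c^0,\qquad\tilde g=g+2\rho k^0,\qquad\tilde h=(1-\rho/\|h\|)_+\,h+b,$$

where the first term of $\tilde h$ is zero when $h=0$. These locally Lipschitz functions define a problem tangent to (3).

At points of $W$ with $\|h\|>\rho$ we have $\langle h,h^*\rangle\geqslant\|h\|(\|h\|-\rho)>0$. Thus $\langle\tilde h,h^*\rangle>0$ throughout $W$, and $W$ contains no feasible point of the new problem.

Let $x$ be feasible for the new problem, with $0<\|x\|<\delta$. Then $\varphi(x)\geqslant-\rho(x)$, so some $(\xi,\eta)\in B$ satisfies

$$\langle\xi,\tilde f(x)-\tilde f(0)\rangle+\langle\eta,\tilde g(x)\rangle\geqslant\rho(x)>0.$$

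The second term is nonpositive. Hence $\tilde f(x)-\tilde f(0)\notin-C$. □

For $q=0$, condition $\mathbb T$ requires $W$ to be empty, which means $\liminf_{x\to0}\varphi(x)/\|x\|\geqslant0$. As $\varphi$ is Lipschitz, it suffices to test this along rays. The resulting condition is the Dini condition $\mathbb N'_{0,1}$ of [4].

## 4. Problems with Lipschitz and differentiable equality constraints

We return to (1). After a linear change of variables, points are written as $(x,s)\in\mathbb R^n\times\mathbb R^r$, and

$$e(x,s)=s+o(\|(x,s)\|).\tag{4}$$

The data of (2) are then $(f,g,h)(x,0)$. In our terminology, the reduction of [4, Section 4] gives the following.

**Theorem 1** ([4]). *If $e\in C^1$ and $0$ is a $w$-minimizer of* (1), *then it is a $t$-minimizer of* (2).

Indeed, $e=0$ has a local $C^1$ solution $s=s(x)=o(\|x\|)$. The problem with data $(f,g,h)(x,s(x))$ is tangent to (2) and has $0$ as a $w$-minimizer.

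Without the $C^1$ assumption, the relevant number is

$$d=d(q,r)=\begin{cases}\infty,&q\leqslant2,\ \text{ or }\ q\in\{4,8\}\text{ and }r=1,\\ 2q,&q\in\{4,8\}\text{ and }r\geqslant2,\\ 2q-2,&\text{otherwise.}\end{cases}$$

Two lemmas will replace the implicit function theorem. For $q\geqslant1$, let $P$ be the space of continuous maps $D^r\to S^{q+r-1}$ that equal $v\mapsto(0,v)$ on $S^{r-1}$, with the uniform metric. Define the embedding

$$j:S^{q-1}\to P,\qquad j(y)(v)=\big(\sqrt{1-\|v\|^2}\,y,\ v\big).$$

The space $P$ is homotopy equivalent to the $r$-fold loop space of $S^{q+r-1}$, hence to a CW complex [9]. A map $S^i\to P$ determines a map of the join $S^i*S^{r-1}=S^{i+r}$ into $S^{q+r-1}$. This identifies $\pi_i(P)$ with $\pi_{i+r}(S^{q+r-1})$, and $j_*$ with $\Sigma^r$.

**Lemma 3.** *Let $q\geqslant1$.*

(a) *If $d=\infty$, there is a continuous $R:P\to S^{q-1}$ with $R\circ j$ homotopic to the identity.*

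(b) *If $d<\infty$, then $j_*:\pi_i(S^{q-1})\to\pi_i(P)$ is bijective for $i\leqslant d-3$. For $i=d-2$ it is either bijective or an injection with finite domain. For $i=d-1$ it is not injective.*

Proof. (a) Let $q=1$. The maps $j(1)$ and $j(-1)$ parametrize opposite hemispheres of $S^r$ and together form a map of degree $\pm1$. So they lie in different path components of $P$. These components are open, and we can take $R$ locally constant.

Let $q=2$. Then $P$ is connected and $j_*$ is bijective on $\pi_1$. Since $S^1=K(\mathbb Z,1)$, the inverse homomorphism is induced by a map $R$ with the required property.

Let $q\in\{4,8\}$ and $r=1$. The Hopf bundle $S^{q-1}\to S^{2q-1}\to S^q$ has a connecting map $R:P\simeq\Omega S^q\to S^{q-1}$. Both $R$ and $j$ induce isomorphisms on $\pi_{q-1}$. Thus $R\circ j$ has degree $\pm1$, and we compose $R$ with a reflection if necessary.

(b) If $q\notin\{4,8\}$, all assertions follow from (T2) with $k=q-1$, since $d-2=2k-2$.

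Let $q\in\{4,8\}$ and $r\geqslant2$, so that $d=2q$. By (a), the first suspension is injective on every $\pi_i(S^{q-1})$. Together with (T2), this shows that $\Sigma^r$ is bijective for $i\leqslant2q-3$.

For $i=2q-2$ the domain is finite by (T3). Its image in $\pi_{2q-1}(S^q)$ therefore meets the infinite cyclic kernel of the second suspension only in zero. All further suspensions are bijective, so $\Sigma^r$ is injective. For $i=2q-1$, (T3) supplies a nonzero element of the kernel. □

**Lemma 4.** *Let $q\geqslant1$ and let $V\subset W$ be open subsets of $\mathbb R^n$. Let $\alpha:V\to S^{q-1}$ be continuous, and suppose that $j\circ\alpha$ extends to a continuous map $\psi:W\to P$. If $d<\infty$, suppose also that*

$$H_i(W,V)\ \text{ is zero for }i\geqslant d,\ \text{ free for }i=d-1,\ \text{ torsion-free for }i=d-2.\tag{5}$$

*Then $\alpha$ is homotopic to the restriction of a continuous map $W\to S^{q-1}$.*

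Proof. If $d=\infty$, take $R\circ\psi$. Otherwise $q\geqslant3$, and both $S^{q-1}$ and $P$ are simply connected. Using a mapping cylinder, replace the inclusion $V\subset W$ up to homotopy by a CW pair $Y\subset X$. By homotopy extension we may still assume $\psi|_Y=j\circ\alpha$. We must extend $\alpha$ over $X$. Write $X_i$ for the union of $Y$ and the $i$-skeleton.

By Lemma 3, the pair $(P,j(S^{q-1}))$ is $(d-3)$-connected. We can therefore deform $\psi$, keeping it fixed on $Y$, until $\psi=j\circ\alpha_1$ on $X_{d-3}$ for some extension $\alpha_1$ of $\alpha$. Since $j_*$ is injective on $\pi_{d-3}$, the map $\alpha_1$ extends over $X_{d-2}$. Such an extension has an obstruction class

$$\omega\in H^{d-1}(X,Y;G),\qquad G=\pi_{d-2}(S^{q-1}),$$

which vanishes exactly when $\alpha_1$ extends over $X_{d-1}$. The coefficient homomorphism $j_*$ sends $\omega$ to zero, because $j\circ\alpha_1$ has the extension $\psi$.

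If $j_*$ is bijective on $G$, then $\omega=0$. Otherwise $G$ is finite and $j_*$ is injective on it. The group $\operatorname{Ext}(H_{d-2}(X,Y),G)$ is then divisible, by (5), and annihilated by $|G|$, so it is zero. The universal coefficient theorem identifies $\omega$ with a homomorphism $H_{d-1}(X,Y)\to G$. Its composition with the injection $j_*$ vanishes, so again $\omega=0$.

The remaining obstructions lie in cohomology groups of $(X,Y)$ of degree at least $d$. By (5), these groups vanish for all coefficients. □

We can now answer the question of the Introduction.

**Theorem 2.** *Consider the problem* (1) *under the assumptions of Section 1, and let $d=d(q,r)$.*

(Validity of the elimination) *Suppose that $n<d$, or that $n=d$ and $f,g,h$ are directionally differentiable at $0$. If $0$ is a $w$-minimizer of* (1), *then it is a $t$-minimizer of* (2).

(Failure of the elimination) *Suppose that $n\geqslant d$. There is a problem* (1) *with a linear scalar objective and no inequality constraints such that $0$ is its only feasible point, but $0$ is not a $t$-minimizer of* (2). *The function $e$ is locally Lipschitz, differentiable at $0$, and $C^\infty$ elsewhere. If $n>d$, then $h$ can be taken directionally differentiable at $0$.*

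Proof. *Validity.* Let $\varphi$ be the function of Section 3, formed from $f$ and $g$ on $\mathbb R^{n+r}$. By Lemma 1 and minimality, there is a gauge $\rho_0$ such that near the origin

$$\varphi(x,s)<-\rho_0(x,s)\quad\Longrightarrow\quad(h,e)(x,s)\neq0.\tag{6}$$

If $n<d$, put $\varphi_0(x)=\varphi(x,0)$ and $h_0(x)=h(x,0)$. If $n=d$, let $\varphi_0$ and $h_0$ be the directional derivatives of these two functions at $0$. In both cases it suffices, by Lemma 2, to prove $\mathbb T$ for $\varphi_0$ and $h_0$.

By (4), there is a gauge $\theta$ on $\mathbb R^n$ such that for small $x\neq0$ we have $\theta(x)\leqslant\|x\|$ and

$$\|e(x,s)-s\|<\theta(x),\quad\rho_0(x,s)<\theta(x)\qquad\text{if }\|s\|\leqslant\|x\|.\tag{7}$$

Since $\varphi$ and $h$ are locally Lipschitz, there is then a gauge $\rho$ such that for small $x\ne0$

$$|\varphi(x,s)-\varphi_0(x)|+\theta(x)<\rho(x),\quad\|h(x,s)-h_0(x)\|<\rho(x)\qquad\text{if }\|s\|\leqslant\theta(x).\tag{8}$$

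Choose $\delta>0$ so that (6)–(8) apply for $0<\|x\|<\delta$. Put

$$W=\{x:0<\|x\|<\delta,\ \varphi_0(x)<-\rho(x)\},$$
$$F=\{x\in W:\|h_0(x)\|\geqslant\rho(x)\},\qquad V=\{x\in W:\|h_0(x)\|>\rho(x)\},$$

and let $\alpha=h_0/\|h_0\|$ on $F$. By (6)–(8), the continuous map

$$\Gamma(x,v)=(h,e)(x,\theta(x)v)$$

has no zero on $W\times D^r$. On the closed subset $Y=(F\times D^r)\cup(W\times S^{r-1})$ define

$$\Gamma_0(x,v)=\big(\sqrt{1-\|v\|^2}\,\alpha(x),\ v\big),$$

with first component zero when $\|v\|=1$.

For $(x,v)\in Y$, the segment joining $\Gamma(x,v)$ to $\Gamma_0(x,v)$ avoids zero. Indeed, if $\|v\|=1$, the second components of both ends have positive inner product with $v$, by (7). If $x\in F$ and $\|v\|<1$, the first components have positive inner product with $\alpha(x)$, by (8). Hence (T1) extends $\Gamma_0$ to a continuous map $W\times D^r\to S^{q+r-1}$.

If $q=0$, any point of $W$ would now give a retraction of $D^r$ onto its boundary. So $W$ is empty and $\mathbb T$ holds.

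If $q\geqslant1$, the extension is a continuous map $\psi:W\to P$ with $\psi=j\circ\alpha$ on $V$. To apply Lemma 4, we check (5) for finite $d$. When $n<d$, it follows from (T4) applied to the manifold $W$.

When $n=d$, the functions $\varphi_0$ and $h_0$ are positively homogeneous. Put

$$M=\{u\in S^{n-1}:\varphi_0(u)<0\},\qquad Z=\{u\in M:h_0(u)=0\}.$$

For unit vectors $u$, the ratio $\rho(tu)/t$ increases continuously and strictly from zero. Therefore

$$W=\{tu:u\in M,\ 0<t<t_1(u)\},\qquad V=\{tu:u\in M\setminus Z,\ 0<t<t_2(u)\}$$

with positive continuous functions $t_1,t_2$. Radial projection gives homotopy equivalences $W\to M$ and $V\to M\setminus Z$, so $H_i(W,V)\cong H_i(M,M\setminus Z)$. Since $\dim M=d-1$, (T4) again gives (5).

By Lemma 4 and (T1), there is a continuous $\mu:W\to S^{q-1}$ that equals $\alpha$ on the relatively closed set $\{x\in W:\|h_0(x)\|\geqslant2\rho(x)\}$. The function

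$$h^*=\max(\|h_0\|,2\rho)\,\mu$$

has no zero on $W$ and satisfies $\|h^*-h_0\|\leqslant4\rho$. Thus $\mathbb T$ holds with the gauge $4\rho$.

*Failure.* By Lemma 3(b), there is a Lipschitz map $a:S^{d-1}\to S^{q-1}$ that is not null-homotopic, but whose $r$-fold suspension is. Put

$$H(y)=\|y\|\,a(y/\|y\|),\quad H(0)=0,\qquad G_0(y,s)=(H(y),s).$$

The map $G_0:\mathbb R^{d+r}\to\mathbb R^{q+r}$ is Lipschitz and positively homogeneous. Its restriction to the unit sphere is $\Sigma^ra$. Hence there is a continuous map $G_1$ without zeros that agrees with $G_0$ outside $\frac12D^{d+r}$.

Let $\kappa$ be a smooth cutoff equal to $1$ on $\frac34D^{d+r}$ and to $0$ outside $D^{d+r}$. Put $G=\kappa G_2+(1-\kappa)G_1$, where $G_2$ is smooth and sufficiently close to $G_1$ on $D^{d+r}$. Then $G$ is Lipschitz, has no zero, and equals $G_0$ outside $D^{d+r}$. Its last $r$ components are $C^\infty$.

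We next define $Q:\mathbb R^{n+r}\to\mathbb R^d$. Let $u^1$ be the first basis vector of $\mathbb R^n$. If $n>d$, put $Q(x,s)=(x_2,\dots,x_{d+1})$. If $n=d$, take a smooth function $\chi$ equal to $1$ within distance $1/4$ of $(u^1,0)$ and to $0$ beyond distance $1/2$, and put

$$Q(x,s)=x-\sum_{k\geqslant1}4^{-k}\chi(4^kx,4^ks)\,u^1.$$

The summands have disjoint supports and uniformly bounded derivatives. In both cases $Q$ is Lipschitz, vanishes at $0$, and is $C^\infty$ elsewhere. Moreover, for every $k\geqslant1$ there is a $d$-dimensional disc $\Delta_k\subset\mathbb R^n$, with centre $4^{-k}u^1$ and radius $4^{-k-1}$, which $Q(\cdot,0)$ maps isometrically onto $4^{-k-1}D^d$.

Take $C=\mathbb R_+$ and $f(x,s)=-x_1$. With $\tau=\|x\|^2+\|s\|^2$, define

$$(h,e)(x,s)=\tau\,G\big(Q(x,s)/\tau,\ s/\tau\big),\qquad(h,e)(0,0)=0.\tag{9}$$

The origin is the only feasible point. Since $G-G_0$ is Lipschitz with compact support, the map $(w,\tau)\mapsto\tau(G-G_0)(w/\tau)$, extended by zero at $\tau=0$, is Lipschitz for $\tau\geqslant0$ and is $O(\tau)$. Thus $h$ and $e$ are locally Lipschitz, and

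$$h=H\circ Q+O(\tau),\qquad e=s+O(\tau).$$

So (4) holds, and (9) shows that $e$ is $C^\infty$ away from $0$. If $n>d$, then $Q$ is linear and $h$ is directionally differentiable at $0$.

Suppose that (2) satisfies $\mathbb T$. Taking $c^0=1$, we have $\varphi=-x_1$, so $\Delta_k\subset W$ for large $k$. On $\partial\Delta_k$,

$$\|H(Q(x,0))\|=4^{-k-1},\qquad\|h^*(x)-H(Q(x,0))\|=o(4^{-k}).$$

For large $k$, the maps $h^*$ and $H\circ Q(\cdot,0)$ are therefore homotopic on $\partial\Delta_k$ within $\mathbb R^q\setminus\{0\}$. Since $h^*$ has no zero on $\Delta_k$, the map $a$ is null-homotopic. This is a contradiction, and by Lemma 2 the origin is not a $t$-minimizer of (2). □

By Theorem 1, the origin ceases to be a minimizer of the problem just constructed as soon as $e$ is replaced by *any* $C^1$ function with the same value and derivative at $0$.

The threshold can also be seen in a condition written directly in terms of derivatives. Call $u\in\ker e'(0)$ a *descent direction* if $f'_u\in-\operatorname{int}C$ and $g'_u\in-\operatorname{int}K[-g(0)]$.

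**Corollary 1.** *Let $f,g,h$ be directionally differentiable at the $w$-minimizer $0$ of* (1). *If $n\leqslant d(q,r)$, or if $e\in C^1$, then*

$$\mathbb H'\qquad\begin{cases}\textit{for every compact set }X\textit{ of descent directions}\\ \textit{and every closed }Y\subset X\textit{ on which }h'_u\neq0,\\ \textit{the map }u\mapsto h'_u\textit{ on }Y\textit{ extends continuously to }X\to\mathbb R^q\setminus\{0\}.\end{cases}$$

*For every $n>d(q,r)$, condition $\mathbb H'$ can fail when $e\notin C^1$.*

Proof. By Theorems 1 and 2, the problem (2) satisfies $\mathbb T$. For small $t>0$ we have $tX\subset W$, and $h^*(tu)/t\to h'_u$ uniformly on $X$. A linear homotopy on $Y$ and (T1) give the extension of $h'_u/\|h'_u\|$, and the positive function $\|h'_u\|$ extends by Tietze's theorem. For the last assertion use (9) with $X=\Delta_1$ and $Y=\partial\Delta_1$. □

For $q=0$, condition $\mathbb H'$ excludes descent directions altogether. For $q=1$, it forbids $h'_u$ to change sign along a path of descent directions.

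Example 1. Let $n=5$, $q=3$, $r=1$, with variables $(t,z,w,s)\in\mathbb R\times\mathbb C^2\times\mathbb R$. For an integer $k\geqslant1$ put

$$H_k(z,w)=\frac{\big(2z^k|z|^{1-k}\bar w,\ |z|^2-|w|^2\big)}{\|(z,w)\|}\in\mathbb C\times\mathbb R,$$

extended by continuity to $z=0$. Consider the locally Lipschitz problems tangent to

$$\min(-t),\quad H_k(z,w)=0,\quad s=0.$$

On $S^3$, the map $H_k$ is a self-map of degree $k$ followed by the Hopf map. It represents $k$ times a generator of $\pi_3(S^2)\cong\mathbb Z$. By Corollary 1, the origin is never a minimizer when the last constraint is $C^1$.

If the last constraint need not be $C^1$, the answer depends on the parity of $k$, because $\pi_4(S^3)\cong\mathbb Z/2$. For odd $k$, the map $(H_k,s)$ is not null-homotopic on $S^4$. The disc argument ending the proof of Theorem 2, applied to all four equations, shows that the origin is still never a minimizer. For even $k$, formula (9) gives a tangent problem in which the origin is the only feasible point.

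## 5. Comparison with known results

For $q=0$, the first part of Theorem 2 gives the necessary conditions of [4, Theorem 2] without the $C^1$ assumption. This case uses only Brouwer's theorem and is in essence that of [5] and [8]. For $q\geqslant1$, the papers [7], [15], [16] establish particular multiplier rules, whereas Theorem 2 concerns all first-order conditions at once. The following observation explains why such rules do not reveal the thresholds.

Observation. *Let $e$ be locally Lipschitz and let $0$ be a $w$-minimizer of* (1). *Then, for all $n,q,r$, the origin is a $t$-minimizer of*

$$\min_Cf(x,0),\quad g(x,0)\in-K,\quad h(x,0)=0,\quad s=0,\qquad(x,s)\in\mathbb R^{n+r}.\tag{10}$$

Indeed, replace $(f,g,h)(x,s)$ in (1) by $(f,g,h)(x,s-e(x,s))$. This changes nothing on the set $e=0$, and by (4) the new problem is tangent to (10).

Problem (10) is (2) with $r$ dummy variables, each fixed by an equation. A first-order condition that ignores such variables therefore survives the elimination in every dimension. The scalar rule of [7], which places zero in a nontrivial Fritz John combination of Michel–Penot subdifferentials, is of this kind. These subdifferentials agree for tangent problems, and in (10) the multiplier of $s=0$ must vanish.

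Theorem 2 and the Observation also show that adding $r$ dummy variables in this way can turn a point into a $t$-minimizer exactly when $n\geqslant d(q,r)$. Rules based on Clarke or limiting subdifferentials use information at neighbouring points. They are not first-order in our sense, and Theorem 2 makes no claim about them.

Finally, the range $n\leqslant2q-3$ is the stable range of homotopy theory. It appears in [2] as a range in which robust solvability is decidable, and stable homotopy provides sufficient conditions for solvability in [10]. For the elimination in Lipschitz problems with $q\geqslant3$, this range is exact except when $q=4$ or $q=8$. For these two values it extends to $n\leqslant2q-1$ when several equations are eliminated, and to all $n$ when only one is.
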